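# Two-sided geometric bounds for the canonical and Tucker ranks of multi-particle potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study canonical and Tucker approximation of the electrostatic potential of $N$ particles in the maximum norm. The Newton kernel is regularized at a length not exceeding the least distance between particles. This covers both the Gaussian long-range part of the potential and the cell averages of the complete singular potential. For every configuration, and unit charges with random signs, we determine both ranks at fixed small accuracy, with high probability and up to powers of $\log N$. They are given by two explicit densities of the particles in coordinate slabs and columns. The first density also gives the largest canonical rank over all bounded charges with bounded potential. The largest Tucker rank is given by a multiscale density, up to an additional logarithmic change of the accuracy. For the Gaussian kernel, random signs and small accuracies $\varepsilon\le N^{-1/2}$, the Tucker rank equals a matching number of the configuration up to powers of $\log(N/\varepsilon)$. No lattice structure or bound on the size of the system is assumed.

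## 1. Introduction

The cost of a tensor numerical method is governed by the ranks of the functions it handles. A central example is the collective potential $\sum_\nu z_\nu/|x-x_\nu|$ of $N$ charged particles. A single Newton kernel has a short expansion in Gaussians [7], and the resulting rank does not grow when equal charges fill a rectangular lattice [9]. For general positions, the range-separated (RS) format [3] removes a short-range part around each particle and compresses the remainder. Benner, Khoromskij, Khoromskaia and Sun [4] combine this with Chebyshev interpolation in their ChebTuck format. They measure the error in the maximum norm and report Tucker ranks that grow logarithmically with $N$.

The general rank estimates behind these methods do not depend on how the particles are arranged. One is proportional to $N$. The other [3, Thm. 3.1] is proportional to the side of the computational box, which is at least of order $N^{1/3}$ when the short-range supports do not overlap. They leave open which particle systems have small rank, and what the rank is for the others.

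In this paper we answer this question configuration by configuration. Lengths are measured in units of the regularization length, and the particles are assumed to be at least one unit apart. Section 2 attaches to a configuration three integers $D$, $\rho$, $\tau$ and a multiscale version $\rho_\theta$ of $\rho$, all computable by bipartite matching. Let $R_\varepsilon$ and $r_\varepsilon$ be the canonical and Tucker ranks needed for maximum error $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small constant, and put $L=\log(N/\varepsilon)$. Theorems 3.5 and 4.3 give the following.

- **Typical charges.** For independent random signs $z_\nu=\pm1$, with the probabilities stated in the theorems,
$$cD\le R_\varepsilon\le CD\,\varepsilon^{-2}L^2,\qquad c\rho\le r_\varepsilon\le C\rho\,\varepsilon^{-2}L^5 .$$
At fixed accuracy, a rank is therefore polylogarithmic in $N$ exactly when the corresponding density is.

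- **Worst-case charges.** The largest ranks $R^*_\varepsilon$, $r^*_\varepsilon$ over all systems whose charges and potential are bounded by one satisfy
$$cD\le R^*_\varepsilon\le CD\,\varepsilon^{-2}L^4,\qquad c\rho_{C\varepsilon L}\le r^*_\varepsilon\le C\rho_{c\varepsilon/L}\,\varepsilon^{-2}L^4 .$$

- **High accuracy.** For the Gaussian long-range kernel, random signs and $\varepsilon\le N^{-1/2}$, again with the stated probability,
$$c\tau\le r_\varepsilon\le C\tau L^4 .$$

The upper bounds hold on all of $\mathbb R^3$ and carry over to the ChebTuck format. The lower bounds allow arbitrary, possibly ill-conditioned, factors. The first two items describe the growth in $N$ at moderate accuracy. The third concerns the range of tolerances used in the experiments of [4].

Several tools come from other areas. Random projections give entrywise low-rank approximations of matrices [12, 1], tensor trains [5] and Tucker tensors [6]. Splitting a sparse matrix into parts with light rows and light columns relates its factorization norm to its degeneracy [14]. Counting sign patterns by Warren's theorem [15] is a classical source of rank lower bounds, see [2] for matrices and [10] for tensors. The $\varepsilon^{-2}$ barrier for the identity matrix is treated in [1]. For a different Coulomb tensor, the electron repulsion integrals, a canonical rank lower bound in the Frobenius norm is given in [11].

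The contribution here has two parts. Parameter counting on subconfigurations turns out to be the only obstruction to compression, in both formats, up to powers of $L/\varepsilon$. The long-range Coulomb interaction preserves this principle, except for the worst-case Tucker rank, where it brings in coarser scales.

Section 2 defines the densities. Section 3 constructs the approximations and Section 4 proves the lower bounds. Section 5 evaluates the densities for model systems, and Section 6 lists what remains open.

## 2. Regularized potentials and particle densities

### 2.1. Potentials and their ranks

Let $\omega$ be an even probability density on $\mathbb R^3$ with $\omega(x)\le A(1+|x|)^{-6}$. Let $X=\{x_1,\dots,x_N\}$ satisfy $|x_\nu-x_\mu|\ge1$ for $\nu\ne\mu$. We consider
$$p=\omega*|\cdot|^{-1},\qquad P(x)=\sum_{\nu=1}^N z_\nu\,p(x-x_\nu). \tag{2.1}$$
These assumptions hold throughout. Positive constants $C,c$ depend only on $A$ and may change from line to line.

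Two choices of $\omega$ are of main interest. The density $\pi^{-3/2}e^{-|x|^2}$ gives the Gaussian long-range kernel
$$p(x)=\frac2{\sqrt\pi}\int_0^1e^{-t^2|x|^2}\,dt, \tag{2.2}$$
which the RS format discretizes by quadrature. If $\omega$ is the indicator function of $[-\frac12,\frac12]^3$, then $P|_{\mathbb Z^3}$ is the tensor of cell averages of the complete singular potential. In both cases the peak of the potential of one unit charge is of order one.

A function has *canonical rank* at most $R$ if it is a sum of $R$ products of real univariate functions. It has *Tucker rank* at most $r$ if it lies in the tensor product of three $r$-dimensional spaces of univariate functions. Tensors are functions on $\mathbb Z^3$. Both ranks are subadditive, and the Tucker rank does not exceed the canonical rank.

Fix any set $\Omega\subset\mathbb R^3$ containing all integer points within distance $2\operatorname{diam}X$ of $X$. It may be a grid, a box or the whole space. Let $R_\varepsilon(P)$ and $r_\varepsilon(P)$ be the least positive integers that bound the canonical and Tucker rank, respectively, of some $f$ with $\sup_\Omega|P-f|\le\varepsilon$. We write $R^*_\varepsilon$ and $r^*_\varepsilon$ for their maxima over all charges on $X$ with
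$$\|z\|_\infty\le1,\qquad \|P\|_{L^\infty(\mathbb R^3)}\le1. \tag{2.3}$$
We always take $0<\varepsilon\le1/e$, so that $L=\log(N/\varepsilon)\ge1$.

### 2.2. Densities of a configuration

For $\emptyset\ne S\subset\{1,2,3\}$, an *$S$-section* of $\mathbb Z^3$ is obtained by fixing the coordinates outside $S$. Sections of dimension $|S|=1$ and $|S|=2$ are called *columns* and *slabs*.

For a finite nonempty $Y\subset\mathbb Z^3$, let $n_S(Y)$ be the size of its projection onto the coordinates in $S$, with $n_\ell=n_{\{\ell\}}$ and $n_\emptyset=1$. Put
$$v_0(Y,r)=r\sum_{\ell=1}^3n_\ell(Y),\qquad v_S(Y,r)=r\sum_{\ell\in S}n_\ell(Y)+r^{|S|}n_{S^c}(Y).$$
The entries on $Y$ of a tensor of canonical rank $r$ are cubic polynomials in $v_0(Y,r)$ parameters. For Tucker rank $r$, absorb the factors of the modes outside $S$ into the core. The entries on $Y$ are then polynomials of degree at most four in $v_S(Y,r)$ parameters.

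**Definition 2.1.** Let $H\subset\mathbb Z^3$ be finite.

- $D(H)$ is the least positive integer $r$ with $|Y|\le v_0(Y,r)$ for all nonempty $Y\subset H$.
- $\rho(H)$ is the least positive integer $r$ with $|Y|\le v_S(Y,r)$ for all nonempty $Y\subset H$ and all $S\neq\emptyset$.
- $\tau(H)$ is the largest size of a subset of $H$ in which, for some axis $e_\ell$, no two points share a slab normal to $e_\ell$ or a column parallel to $e_\ell$.

Without an argument, $D,\rho,\tau$ refer to the set $H_X=\{\lfloor x_\nu\rfloor\}$ of occupied unit cells. Each cell holds at most $C$ particles.

For $j\ge0$ and $\mathbf k\in\mathbb Z^3$, consider the dyadic cube $Q_{j,\mathbf k}=2^j(\mathbf k+[0,1)^3)$. Let $h(Q)$ be the least sum of side lengths of dyadic cubes of side at least one that cover $X\cap Q$. This is a discrete one-dimensional Hausdorff content, and it plays the role of the capacity of the particles in $Q$. For $\theta>0$ define
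$$H_{j,\theta}=\{\mathbf k: h(Q_{j,\mathbf k})\ge\theta2^j\},\qquad \rho_\theta=\max_{j\ge0}\rho(H_{j,\theta}).$$
The number $\rho_\theta$ is nonincreasing in $\theta$. For $\theta\le1$ we have $H_{0,\theta}=H_X$, hence $\rho_\theta\ge\rho$. For $\theta>1$ we have $\rho_\theta=1$.

The counting conditions can be turned into partitions.

**Lemma 2.2.** *Let $H\subset\mathbb Z^3$ be finite.*

*(a) There is a partition $H=H^1\cup H^2\cup H^3$ such that each slab normal to $e_\ell$ contains at most $D(H)$ points of $H^\ell$.*

*(b) There is a partition $H=H^0\cup H^1\cup H^2\cup H^3$ such that each slab normal to $e_\ell$ contains at most $4\rho(H)$ points of $H^\ell$, and each section of dimension $i=1,2,3$ contains at most $\rho(H)^i$ points of $H^0$.*

*Proof.* For (a), give every slab $D(H)$ places. The definition of $D(H)$ is Hall's marriage condition for assigning to each point its own place in one of its three slabs.

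For (b), fix $S$ and put $r=\rho(H)$. Give $r$ places to each slab normal to $e_\ell$, $\ell\in S$, and $r^{|S|}$ places to each $S$-section. A set $Y$ has access to exactly $v_S(Y,r)$ places, so Hall's theorem again gives an assignment. Do this for all seven sets $S$.

Let $H^0$ consist of the points that are assigned to their $S$-section every time. Each other point is assigned at least once to a slab normal to some $e_\ell$ with $\ell\in S$, and we put it into one such $H^\ell$. The factor four appears because each $\ell$ lies in four sets $S$. ∎

## 3. Construction of low-rank approximations

### 3.1. Compression of tensors with light sections

**Lemma 3.1.** *Let $\mathbf T$ have at most $e^\lambda$ nonzero entries, and let $\lambda,t\ge1$ and $\eta>0$.*

*(a) If all slabs normal to one axis have squared Frobenius norm at most $\eta^2t$, then some $\mathbf B$ of canonical rank at most $C\lambda t$ satisfies $\|\mathbf T-\mathbf B\|_\infty\le\eta$.*

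*(b) If all sections of dimension $i=1,2,3$ have squared Frobenius norm at most $\eta^2t^i$, the same holds with Tucker rank at most $C\lambda t$.*

*Proof.* Restrict $\mathbf T$ to the product of the projections of its support, which has at most $e^{3\lambda}$ entries, and extend the approximation by zero. For independent random signs $\sigma_i$, random variables $V_i$ independent of these signs, and $q\ge2$, the inequalities of Khintchine and Minkowski give
$$\Big\|\sum_i\sigma_iV_i\Big\|_{L^q}\le\sqrt q\,\Big(\sum_i\|V_i\|_{L^q}^2\Big)^{1/2}. \tag{3.1}$$

(a) Let the axis be $e_1$, and let $g,g'$ be independent random sign vectors. The rank-one tensor $(\mathbf T\times_2g\times_3g')\otimes g\otimes g'$ has mean $\mathbf T$. By two applications of (3.1), its entries have $L^q$ norm at most $q\eta\sqrt t$, so they are subexponential. By Bernstein's inequality, an average of $R$ independent copies misses a given entry by more than $\eta$ with probability at most $2e^{-cR/t}$. A union bound proves the claim.

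(b) Let $\Pi_\ell=r^{-1}\sum_{n=1}^rg_{\ell n}g_{\ell n}^{\mathsf T}=I+E_\ell$, with independent random sign vectors $g_{\ell n}$. The tensor $\mathbf B=\mathbf T\times_1\Pi_1\times_2\Pi_2\times_3\Pi_3$ has Tucker rank at most $r$. The difference $\mathbf B-\mathbf T$ is a sum of seven terms, one for each $S\ne\emptyset$, in which $E_\ell$ is applied in the modes $\ell\in S$.

The diagonal of $E_\ell$ vanishes. For a fixed row $k$, the products $g_{\ell n}(k)g_{\ell n}(k')$ with $k'\ne k$ and $n\le r$ are independent signs. Applying (3.1) once per mode bounds the $L^q$ norm of an entry of the term $S$ by $\eta(qt/r)^{|S|/2}$.

Take $q=3\lambda+3$. By Markov's inequality, with positive probability none of these at most $7e^{3\lambda}$ entries exceeds $e$ times its bound. Taking $r\ge Cqt$ completes the proof. ∎

### 3.2. Multiscale representation of the potential

Choose a smooth radial $\varphi\ge0$, supported in $\frac14\le|\xi|\le1$, with $\sum_{j\in\mathbb Z}\varphi(2^j\xi)=1$ for $\xi\neq0$. Define
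$$\hat p_j(\xi)=\varphi(2^j\xi)\hat p(\xi),\qquad P_j=\sum_\nu z_\nu p_j(\cdot-x_\nu),\qquad \mathbf T_j(\mathbf k)=P_j(2^j\mathbf k).$$
Since $\hat p=4\pi\hat\omega/|\xi|^2$ is integrable, $P=\sum_jP_j$ uniformly. Moreover $\|P_j\|_\infty\le C\|P\|_\infty$, because $P_j$ is the convolution of $P$ with a function whose $L^1$ norm does not depend on $j$.

Let $\psi$ be a real Schwartz function with $\hat\psi=1$ on $[-1,1]$ and $\hat\psi=0$ outside $[-2,2]$. Poisson summation gives $P_j=\mathcal S_j\mathbf T_j$, where
$$(\mathcal S_j\mathbf B)(x)=\sum_{\mathbf k}\mathbf B(\mathbf k)\prod_{\ell=1}^3\psi(2^{-j}x_\ell-k_\ell).$$
The map $\mathcal S_j$ increases neither rank and satisfies $\|\mathcal S_j\mathbf B\|_\infty\le C\|\mathbf B\|_\infty$. It therefore suffices to approximate the tensors $\mathbf T_j$.

To describe their size, put $a_j=\min(2^{-j},4^j)$, $b_j=\max(1,2^j)$ and
$$W_j(x)=\prod_{\ell=1}^3(1+|x_\ell|/b_j)^{-2},\qquad G_j^Y(\mathbf k)=\sum_{y\in Y}W_j(2^j\mathbf k-y).$$
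A shift of length $O(b_j)$ changes $W_j$ by at most a constant factor.

**Lemma 3.2.** *For all $j$ we have $|p_j|\le Ca_jW_j$. For $j\ge0$ and $|\alpha|\le3$ we have $|\partial^\alpha p_j|\le C2^{-j(1+|\alpha|)}W_j$. In particular, if $\|z\|_\infty\le1$, then*
$$|\mathbf T_j|\le C_1a_jG_j^{H_X}. \tag{3.2}$$

*Proof.* We have $p_j=\omega*2^{-j}\kappa(2^{-j}\cdot)$, where $\kappa$ is the Schwartz function with $\hat\kappa=4\pi\varphi/|\xi|^2$.

For $j<0$, use $\omega(x-y)\le A(1+|x|)^{-6}(1+|y|)^6$ and integrate in $y$. This gives $|p_j(x)|\le C4^j(1+|x|)^{-6}$.

For $j\ge0$ and $g=\partial^\alpha\kappa$ we claim that
$$\int\omega(y)\,|g(2^{-j}(x-y))|\,dy\le C(1+2^{-j}|x|)^{-6}.$$
This is clear for $|x|\le2^j$. Otherwise the region $|y|\le|x|/2$ is controlled by the decay of $g$, and its complement contributes at most $C|x|^{-6}8^j$.

In both cases it remains to note that $(1+|x|/b_j)^{-6}\le W_j(x)$. ∎

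The next lemma connects bounds of the form (3.2) with the densities.

**Lemma 3.3.** *Let $H\subset\mathbb Z^3$ be finite. Suppose that $\mathbf T$ has at most $e^\lambda$ nonzero entries, $\lambda\ge1$, and that $\mathbf T^2\le\beta G_j^H$ entrywise. Then $\mathbf T$ can be approximated with maximum error $\eta$ by a tensor of*
$$\text{canonical rank at most }\ C\lambda\Big(1+\frac{\beta D(H)}{a_j\eta^2}\Big),$$
*and by a tensor of*
$$\text{Tucker rank at most }\ C\lambda\,\rho(H)\Big(1+\frac{\beta}{a_j^2\eta^2}\Big).$$

*Proof.* Suppose that each $S$-section contains at most $m$ points of $Y$, and let $\Sigma$ be an $S$-section. Summing first over the free coordinates of $\mathbf k$ and then over $Y$ gives
$$\sum_{\mathbf k\in\Sigma}G_j^Y(\mathbf k)\le C(b_j2^{-j})^{|S|}\,m\,b_j^{3-|S|}.$$
The right-hand side equals $Cm/a_j$ for slabs, and it is at most $Cm/a_j^2$ for all $S$.

Take a partition from Lemma 2.2, and assign each $\mathbf k$ to an index $\ell$ for which $G_j^{H^\ell}(\mathbf k)$ is largest. This splits $\mathbf T$ into at most four tensors $\mathbf T^\ell$ with $(\mathbf T^\ell)^2\le4\beta G_j^{H^\ell}$.

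For partition (a), the slabs of $\mathbf T^\ell$ normal to $e_\ell$ have squared norm at most $C\beta D(H)/a_j$. For partition (b), the same holds for $\ell=1,2,3$ with $\rho(H)$ in place of $D(H)$. In addition, the $i$-dimensional sections of $\mathbf T^0$ have squared norm at most $C\beta\rho(H)^i/a_j^2$. Apply Lemma 3.1 to each part with error $\eta/4$. ∎

When the potential is bounded, a cluster of particles cannot carry more effective charge than its capacity allows. The following estimate makes this precise, by the method that Harvey and Polking [8] used for removable singularities.

**Lemma 3.4.** *Under (2.3), for $j\ge0$,*
$$|\mathbf T_j(\mathbf k)|\le C\sum_{\mathbf k'}2^{-j}h(Q_{j,\mathbf k'})\,W_0(\mathbf k-\mathbf k').$$

*Proof.* Let $g$ be smooth and supported in a cube of side $2d$, $d\ge1$, with second derivatives bounded by $d^{-2}$. Since $-\Delta P=4\pi\sum_\nu z_\nu\omega(\cdot-x_\nu)$,
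$$\Big|\sum_\nu z_\nu(g*\omega)(x_\nu)\Big|=\frac1{4\pi}\Big|\int P\,\Delta g\Big|\le Cd .$$
As $\omega$ is even, Taylor's formula gives
$$(g*\omega-g)(x)=\int\omega(y)\int_0^1(1-t)\,y^{\mathsf T}\nabla^2g(x+ty)\,y\,dt\,dy .$$
Each translate of the support of $g$ contains at most $Cd^3$ particles, and $\omega$ has a bounded second moment. Hence $\sum_\nu|(g*\omega-g)(x_\nu)|\le Cd$, and so
$$\Big|\sum_\nu z_\nu g(x_\nu)\Big|\le Cd. \tag{3.3}$$

For each $\mathbf k'$, choose an optimal cover of $X\cap Q_{j,\mathbf k'}$ by disjoint dyadic subcubes. Together these form a finite disjoint family of dyadic cubes $Q_i$ with sides $d_i\le2^j$. By [8, Lemma 3.1], any such family admits smooth functions $\chi_i$, supported in $\frac32Q_i$, with $|\partial^\alpha\chi_i|\le C_\alpha d_i^{-|\alpha|}$ and $\sum_i\chi_i=1$ on $\bigcup_iQ_i$.

Put $g_i=\chi_i\,p_j(2^j\mathbf k-\cdot)$, so that $\mathbf T_j(\mathbf k)=\sum_i\sum_\nu z_\nu g_i(x_\nu)$. If $Q_i\subset Q_{j,\mathbf k'}$, Lemma 3.2 bounds the second derivatives of $g_i$ by $Cd_i^{-2}2^{-j}W_0(\mathbf k-\mathbf k')$. Apply (3.3) and sum over $i$. ∎

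### 3.3. Upper rank bounds

Combining these lemmas, we obtain the first half of the main result.

**Theorem 3.5.** *In the setting of Section 2.1 the following bounds hold, even for $\Omega=\mathbb R^3$.*

*(a) If the $z_\nu$ are independent uniform signs, then with probability at least $1-\varepsilon/N$,*
$$R_\varepsilon(P)\le CD\varepsilon^{-2}L^2,\qquad r_\varepsilon(P)\le C\rho\,\varepsilon^{-2}L^5.$$

*(b) The worst-case ranks satisfy*
$$R^*_\varepsilon\le CD\varepsilon^{-2}L^4,\qquad r^*_\varepsilon\le C\rho_{c\varepsilon/L}\,\varepsilon^{-2}L^4.$$

*(c) For the kernel (2.2) and all charges with $\|z\|_\infty\le1$, we have $r_\varepsilon(P)\le C\tau L^4$.*

*Proof.* We first reduce (a) and (b) to finitely many entries. Since $\|P_j\|_\infty\le CNa_j$, the scales $|j|>J$ contribute at most $\varepsilon/3$ for some $J\le CL$. Put $\eta=c\varepsilon/L$ and
$$I_j=\{\mathbf k:C_1a_jG_j^{H_X}(\mathbf k)>\eta\},\qquad|j|\le J.$$
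These sets do not depend on the charges. From $\sum_{\mathbf k}G_j^{H_X}(\mathbf k)\le CN8^J$ we get $|I_j|\le e^{CL}$.

By (3.2), the entries of $\mathbf T_j$ outside $I_j$ have modulus at most $\eta$. For small $c$, discarding any entries of modulus at most $\eta$ costs at most $\varepsilon/3$ in total. We therefore restrict $\mathbf T_j$ to $I_j$. It remains to find tensors $\mathbf B_j$ with errors $\eta_j$ such that $\sum_j\eta_j$ is a small multiple of $\varepsilon$. The approximation is then $\sum_{|j|\le J}\mathcal S_j\mathbf B_j$. We use Lemma 3.3 with $\lambda=CL$.

(a) By Lemma 3.2 and $W_j\le1$,
$$\sum_\nu p_j(2^j\mathbf k-x_\nu)^2\le Ca_j^2G_j^{H_X}(\mathbf k).$$
Hoeffding's inequality and a union bound show that, with probability at least $1-e^{-L}$,
$$\mathbf T_j^2\le CLa_j^2G_j^{H_X}\quad\text{on }I_j\text{ for all }|j|\le J.$$
For the canonical format take $\eta_j=c\varepsilon a_j^{1/4}$. The total rank is at most
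$$\sum_{|j|\le J}CL\big(1+LDa_j^{1/2}\varepsilon^{-2}\big)\le CD\varepsilon^{-2}L^2 .$$
For the Tucker format take $\eta_j=\eta$. Each of the $O(L)$ scales has rank at most $C\rho\,\varepsilon^{-2}L^4$.

(b) Take $\eta_j=\eta$. Under (2.3) we have $|\mathbf T_j|\le C$, so (3.2) gives $\mathbf T_j^2\le Ca_jG_j^{H_X}$. Each scale thus has canonical rank at most $CD\varepsilon^{-2}L^3$.

For the Tucker format and $j<0$ we have $G_j^{H_X}\le C$, hence $\mathbf T_j^2\le Ca_j^2G_j^{H_X}$. This gives rank at most $C\rho\,\varepsilon^{-2}L^3$.

For $j\ge0$, Lemma 3.4 and $h(Q_{j,\mathbf k'})\le2^j$ give
$$|\mathbf T_j|\le C_2\theta+C_2G_0^{H_{j,\theta}}$$
for every $\theta>0$, with $C_2\ge1$. Choose $\theta=\eta/(2C_2)$ and discard all entries of modulus at most $\eta$. The remaining entries satisfy $\mathbf T_j^2\le CG_0^{H_{j,\theta}}$. Lemma 3.3, applied with scale index $0$ to the set $H_{j,\theta}$, gives rank at most $C\rho_\theta\,\varepsilon^{-2}L^3$. Since $\rho\le\rho_\theta$, summation over the scales proves (b).

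(c) Let $\delta=c\varepsilon/N$. In (2.2), omit an initial interval of length at most $\delta$ and split the rest into $O(L)$ intervals $[a,2a]$. For every $x$, the integrand is analytic and bounded by one in the disc $|t-3a/2|\le a$. Gauss quadrature with $O(L)$ nodes on each interval therefore approximates $p$ uniformly within $C\delta$ by
$$\sum_{q\le CL^2}w_qe^{-t_q^2|x|^2},\qquad 0<t_q\le1,\quad w_q>0,\quad\sum_qw_q\le2 .$$

Next, the function $u\mapsto e^{-t_q^2(x_\ell-k_\ell-u)^2}$ is bounded by $e$ in the strip $|\operatorname{Im}u|\le1$. Its interpolant at $m=O(L)$ Chebyshev nodes $u_i\in[0,1]$, with Lagrange basis $l_i$, has error at most $\delta$ on $[0,1]$. Hence $P$ is within $\varepsilon$ of
$$\sum_qw_q\sum_{\mathbf k,\mathbf i}\mathbf Z(\mathbf k,\mathbf i)\prod_{\ell=1}^3e^{-t_q^2(x_\ell-k_\ell-u_{i_\ell})^2},\qquad
\mathbf Z(\mathbf k,\mathbf i)=\sum_{\nu:\lfloor x_\nu\rfloor=\mathbf k}z_\nu\prod_{\ell=1}^3l_{i_\ell}(x_{\nu,\ell}-k_\ell).$$
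Regard $\mathbf Z$ as a tensor with mode indices $(k_\ell,i_\ell)$. By König's theorem, $H_X$ is covered by at most $\tau$ sets, each a slab normal to $e_\ell$ or a column parallel to $e_\ell$. The support of the $\ell$-th unfolding of $\mathbf Z$ is thus covered by at most $\tau m^2$ rows and columns. So $\mathbf Z$ has Tucker rank at most $\tau m^2$, and summation over $q$ gives $C\tau L^4$. ∎

**Remark 3.6 (ChebTuck format).** On a box, let $V$ be the de la Vallée Poussin mean of the Chebyshev series that reproduces degree $m$. It maps into polynomials of degree below $2m$ and has norm at most $3$. Applying $V$ in each variable to the approximations above increases neither rank. The error becomes at most $27\varepsilon+28E_m$, where $E_m$ is the best uniform error of $P$ by polynomials of degree $m$ in each variable. Thus Theorem 3.5 also bounds the ranks needed in the format of [4].

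## 4. Lower rank bounds

### 4.1. Recovering charges from the potential

For an integer $K$ and $j\ge0$ define
$$(\Lambda_jf)(\mathbf k)=\frac{K^4}6\sum_{i=0}^3(-1)^i\binom3i\,f\big(2^j(\mathbf k+(K+i)e_1)\big).$$
This third difference acts on one variable, so it increases neither rank. It multiplies maximum errors by at most $\frac43K^4$. We call a set *$s$-separated* if its points are at distance at least $s$ from each other.

**Lemma 4.1.** *There are integers $K\ge20$ and $s\ge2K$, depending only on $A$, with the following property. Let $j\ge0$, let $Y\subset\mathbb Z^3$ be finite and $s$-separated, and let $\mu_y$ be a probability measure on $Q_{j,y}$ for each $y\in Y$. Then*
$$\big[\,2^j\Lambda_j(p*\mu_{y'})(y)\,\big]_{y,y'\in Y}=I+E,$$
*where all absolute row and column sums of $E$ are at most $1/20$. In particular $\|E\|_2\le1/20$.*

*Proof.* Let $\gamma(x)=\sum_{i=0}^3(-1)^i\binom3i|x+ie_1|^{-1}$. This function is integrable. For $|x|\ge6$ it satisfies $|\gamma|\le C|x|^{-4}$ and $|\nabla\gamma|\le C|x|^{-5}$, and
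$$\gamma(Ke_1)=\frac6{K(K+1)(K+2)(K+3)} .$$
The probability density $\tilde\omega=8^j\omega(2^j\cdot)$ satisfies $\tilde\omega(u)\le A|u|^{-6}$, and its first moment is bounded uniformly in $j$. Put $\Phi=\tilde\omega*\gamma$. The matrix entry at $(y,y')$ is an average of $\frac{K^4}6\Phi(y-y'+Ke_1-v)$ over $v\in[0,1)^3$.

In $\Phi(x)=\int\tilde\omega(u)\gamma(x-u)\,du$, the region $|u|>|x|/2$ contributes at most $C|x|^{-6}$. Using the bounds on $\gamma$ and $\nabla\gamma$ in the remaining region, we obtain
$$|\Phi(x)|\le C|x|^{-4}\quad(|x|\ge12),\qquad \Phi(Ke_1-v)=6K^{-4}+O(K^{-5}).$$
Fix $K$ so that the diagonal entries are within $1/40$ of one. For $s\ge2K$, the off-diagonal entries are at most $CK^4|y-y'|^{-4}$. Their row and column sums are at most $CK^4s^{-4}$, which is below $1/40$ for large $s$. ∎

Below, $\Lambda_j$ is used only when two $s$-separated cubes of level $j$ contain particles. Then $\operatorname{diam}X\ge(K+7)2^j$, and all points at which we evaluate an approximation lie in $\Omega$.

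### 4.2. Counting sign patterns

**Lemma 4.2.** *Let $H\subset\mathbb Z^3$ be finite. Put $t=D(H)$ for the canonical format and $t=\rho(H)$ for the Tucker format, and let $r$ be an integer with $1\le r\le ct$. Then there is an $s$-separated $Y\subset H$ with $|Y|\ge\max(ct,1000)$ and the following property. For every $Y'\subset Y$ with $|Y'|\ge|Y|/20$ and every fixed tensor $\mathbf B_0$, the tensors $\mathbf B-\mathbf B_0$ with $\mathbf B$ of rank at most $r$ produce at most $2^{|Y'|/2}$ sign patterns in $\{\pm1\}^{Y'}$.*

*Proof.* By the minimality of $t$, there are $Y_0\subset H$ and a count $v$, equal to $v_0$ or to some $v_S$ according to the format, such that
$$|Y_0|>v(Y_0,t-1)\ge\frac{t-1}r\,v(Y_0,r).$$
Let $Y$ be the largest intersection of $Y_0$ with a residue class modulo $s\mathbb Z^3$, and write $n=v(Y_0,r)$. For small $c$ we have $|Y|\ge\max(ct,1000n)$, so $m=|Y'|\ge50n$.

The entries of $\mathbf B-\mathbf B_0$ on $Y'$ are polynomials of degree at most four in $n$ variables. Warren's theorem [15] states that $m\ge n$ real polynomials of degree at most $d$ in $n$ variables have at most $(4edm/n)^n$ sign patterns in $\{\pm1\}^m$. This bound increases with $n$, so here it is at most $(800e)^{m/50}\le2^{m/2}$. ∎

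We can now prove the second half of the main result.

**Theorem 4.3.** *In the setting of Section 2.1, there is $\varepsilon_0>0$, depending only on $A$, such that the following holds for $\varepsilon\le\varepsilon_0$.*

*(a) Let the $z_\nu$ be independent uniform signs. Each of the bounds*
$$R_\varepsilon(P)\ge cD,\qquad r_\varepsilon(P)\ge c\rho,\qquad r_\varepsilon(P)\ge c\min(\tau,\varepsilon^{-2})$$
*holds with probability at least $1-e^{-ct}$, where $ct$ is its right-hand side. This remains true if a fixed function is added to $P$.*

*(b) The worst-case ranks satisfy*
$$R^*_\varepsilon\ge cD,\qquad r^*_\varepsilon\ge c\max(\rho,\rho_{C\varepsilon L}).$$

*Proof.* The $\varepsilon$-ranks are positive integers, so a bound $ct$ needs proof only when $ct>1$. We take $\varepsilon_0\le K^{-4}/2$.

*The first two bounds in (a).* Apply Lemma 4.2 to $H_X$ with $r=\lfloor ct\rfloor$. Choose one particle in each cell of $Y$ and condition on all other signs. Let $P''$ be the potential of the other particles plus the fixed function.

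If $f$ is an $\varepsilon$-approximation, Lemma 4.1 shows that $\Lambda_0f-\Lambda_0P''$ differs at each $y\in Y$ from the chosen charge by at most $\frac1{20}+\frac23<1$. Its sign pattern on $Y$ is therefore the vector of chosen charges. By Lemma 4.2, an approximation of rank at most $r$ exists with probability at most $2^{-|Y|/2}$.

*The third bound in (a).* Suppose that $\tau$ is attained for the axis $e_1$. The other axes are treated in the same way, since $\Lambda_0$ increases no unfolding rank. Let $m=\lfloor c'\min(\tau,\varepsilon^{-2})\rfloor$ with a small constant $c'$. We may assume $m\ge10$.

From a set attaining $\tau$, choose cells $y^1,\dots,y^m$ in one residue class modulo $s\mathbb Z^3$. The $m^2$ points $y^{ab}=(y^a_1,y^b_2,y^b_3)$ are distinct and $s$-separated. Choose one particle in each cell $y^a$ and condition on all other signs.

Suppose that two sign vectors $z,z'\in\{\pm1\}^m$ admit $\varepsilon$-approximations $f,f'$ of Tucker rank at most $m/10$. The matrix $M=[\frac12\Lambda_0(f-f')(y^{ab})]_{a,b}$ has rank at most $m/5$. With $\zeta=(z-z')/2$, Lemma 4.1 gives
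$$\|M-\operatorname{diag}\zeta\|_F\le\frac{\sqrt m}{20}+\frac43K^4\varepsilon m\le\frac{\sqrt m}{10}.$$
By the Eckart–Young theorem, $\zeta$ has at most $m/5+m/100<m/4$ nonzero entries. All sign vectors admitting such an approximation thus lie in one Hamming ball of radius $m/4$. This ball has probability at most $e^{-m/8}$.

*Part (b).* Random signs need not give a bounded potential, so we construct screened charges. Fix $j\ge0$ and $\theta\le1$, and apply Lemma 4.2 to $H_{j,\theta}$ with $r=\lfloor ct\rfloor$. This gives a set $Y$.

*Step 1: spreading charge within a cube.* Each dyadic cube $Q$ contains a set $F$ of exactly $h(Q)$ particles with $|F\cap Q'|\le\operatorname{side}(Q')$ for all dyadic $Q'$ of side at least one. This is Frostman's construction. For an occupied unit cell take one particle. For a larger cube, $h(Q)$ is the minimum of $\operatorname{side}(Q)$ and the sum of $h$ over the children of $Q$, so we unite the sets of the children and discard any excess.

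For $y\in Y$, let $\mu_y$ be the uniform probability measure on this set in $Q_{j,y}$. We use the charge distribution
$$\theta2^j\sum_{y\in Y}\zeta_y\mu_y,\qquad|\zeta_y|\le1. \tag{4.1}$$
Since $h(Q_{j,y})\ge\theta2^j$, every particle receives a charge of modulus at most one.

*Step 2: cancelling moments.* We group the cubes $Q_{j,y}$, $y\in Y$, in the manner of the multiscale bases of [13]. For $i=j+1,j+2,\dots$, visit each dyadic cube of side $2^i$. Form groups of eleven from its ungrouped members until at most ten remain. Each visited cube starts with at most $80$ ungrouped members, so it creates at most seven groups. Eventually all members lie in at most eight dyadic cubes, so at most $80$ stay ungrouped. There are thus at least $(|Y|-80)/11\ge|Y|/20$ groups.

Polynomials of degree at most two form a space of dimension ten. In each group we can therefore choose $\zeta$ with $\max|\zeta_y|=1$ such that $\sum\zeta_y\mu_y$ annihilates these polynomials. Mark one member with $|\zeta_y|=1$, and let $Y'$ be the set of marked members. Put $\zeta_y=0$ on ungrouped members. By changing the signs of whole groups, we can give $\zeta$ any sign pattern on $Y'$.

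*Step 3: bounding the potential.* We estimate the components $P_n$ of the potential of (4.1) by Lemma 3.2. For $n<0$ we have $\|P_n\|_\infty\le C4^n$. For $0\le n<j$, each dyadic cube of side $2^n$ carries absolute charge at most $2^n$, so $\|P_n\|_\infty\le C$.

Now let $n\ge j$. Each cube of side $2^n$ has at most ten members that were not grouped at a step $i\le n$. All such members together contribute at most $C2^{j-n}$. By Taylor's formula, a group created in a cube of side $2^i\le2^n$ with center $u$ contributes at most
$$C\,2^j\,8^i\,2^{-4n}\,W_n(x-u).$$
The sum of $W_n(x-u)$ over all cubes of side $2^i$ is at most $C8^{n-i}$, so each step $i$ contributes at most $C2^{j-n}$. Hence $\|P_n\|_\infty\le C(n-j+1)2^{j-n}$.

Summing over $n$ gives $\|P\|_\infty\le C_3(j+1)$ for all choices of the group signs, with $C_3\ge1$.

*Step 4: counting.* Divide (4.1) by $C_3(j+1)$, so that (2.3) holds. By Lemma 4.1,
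$$\Lambda_jP|_Y=\frac{\theta}{C_3(j+1)}\,(I+E)\zeta .$$
Suppose that
$$\varepsilon\le\frac{\theta}{2K^4C_3(j+1)}. \tag{4.2}$$
Then for every $\varepsilon$-approximation $f$, the tensor $\Lambda_jf$ has the same signs on $Y'$ as $\zeta$. All $2^{|Y'|}$ patterns occur, so by Lemma 4.2 some choice of charges needs rank greater than $r$.

For $j=0$ and $\theta=1$, condition (4.2) holds once $\varepsilon_0$ is small enough. This gives the bounds $cD$ and $c\rho$. For $\theta=C\varepsilon L$, a nonempty $H_{j,\theta}$ forces $\theta\le1$ and $2^j\le N/\varepsilon$, hence $j+1\le3L$. So (4.2) holds for large $C$, and maximizing over $j$ gives the bound $c\rho_{C\varepsilon L}$. ∎

**Remark 4.4 (Other range separations).** Suppose that the particles are at least $s+4$ apart. The proofs of the bounds $cD$ and $c\rho$ then use only points at distance at least $K-2$ from every particle. These bounds therefore survive arbitrary short-range corrections inside smaller balls, including corrections adapted to the whole system. In this case Lemma 4.1 also gives $\|z\|_\infty\le C\|P\|_\infty$, so the normalization (2.3) amounts to the usual relative maximum error.

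## 5. Applications to multi-particle modeling

### 5.1. Crystals, layers, chains and dilute systems

For regular configurations $X\subset\mathbb Z^3$ the densities are easy to evaluate. Lower bounds for $D$ and $\rho$ follow by taking $Y=H_X$ in Definition 2.1. That definition also gives three upper bounds:

- $D$ is at most the largest population of a slab normal to any one fixed axis.
- $\rho\le2D$.
- $\rho\le r$ if every $i$-dimensional section contains at most $r^i$ points.

Call a system in an $n\times n\times n$ box, $n\le N$, *evenly spread* if each slab contains $O(N/n)$ particles and each column contains $O(N^{1/3})$. Then $N\le3Dn$ and $N\le3\rho n+\rho^3$, which match the upper bounds above. König's theorem gives $\tau\asymp n$. This yields the first row of Table 1, and the next three rows are special cases. For the last row, the lower bound on $\rho$ comes from $S=\{1\}$.

| Configuration | $D$ | $\rho$ | $\tau$ |
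|---|---|---|---|
| Evenly spread in a box of side $n$ | $N/n$ | $\min(N/n,N^{1/3})$ | $n$ |
| Cubic crystal $\{(a,b,c)\}$ | $N^{2/3}$ | $N^{1/3}$ | $N^{1/3}$ |
| Tilted layer $\{(a,b,a+b)\}$ | $N^{1/2}$ | $N^{1/3}$ | $N^{1/2}$ |
| Diagonal chain $\{(a,a,a)\}$ | $1$ | $1$ | $N$ |
| Aligned layer $\{(a,b,0)\}$ | $N^{1/2}$ | $N^{1/2}$ | $N^{1/2}$ |

*Table 1. Orders of the densities, with $a,b,c$ ranging over a common integer interval. For random signs and up to logarithms, the columns give the canonical rank at fixed accuracy, the Tucker rank at fixed accuracy, and the Tucker rank for the kernel (2.2) at high accuracy.*

The diagonal chain shows that the power $\varepsilon^{-2}$ in Theorem 3.5(a) cannot be lowered. Its densities $D$ and $\rho$ equal one, while Theorem 4.3(a) gives ranks at least $c\min(N,\varepsilon^{-2})$. The two layers show that orientation can change the exponent of the Tucker rank.

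If each site is vacant independently with probability $1/2$, the charges are $(1+z_\nu)/2$ with random signs $z_\nu$. The potential is then a fixed function plus $P/2$. The lower bounds of Theorem 4.3(a) therefore apply, at accuracy $\varepsilon/2$, to compounds of any shape with such vacancies.

### 5.2. Bounds that depend only on the number of particles

**Corollary 5.1.** *For every configuration as in Section 2.1,*
$$R^*_\varepsilon\le CN^{2/3}\varepsilon^{-2}L^4,\qquad r^*_\varepsilon\le CN^{1/2}\varepsilon^{-2}L^4 .$$
*For fixed $\varepsilon\le\varepsilon_0$, neither exponent of $N$ can be lowered.*

*Proof.* Let $|H|\le N$. The inequality $|Y|\le n_1n_2n_3$ gives $D(H)\le\lceil N^{2/3}\rceil$. The choice $r=\lceil N^{1/2}\rceil$ satisfies the conditions for $\rho(H)$. Indeed, for $|S|=1$ we have $|Y|\le n_Sn_{S^c}$, and for $|S|\ge2$ we have $r^{|S|}\ge N$. Apply this to $H_X$ and to all $H_{j,\theta}$ in Theorem 3.5(b). Sharpness follows from Theorem 4.3(b) for the cubic crystal and the aligned layer. ∎

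The corollary includes the cell averages of the complete singular potential on arbitrarily fine grids. At a fixed tolerance relative to the peak values, in the sense of (2.3), that tensor has sublinear rank even without range separation.

### 5.3. A configuration that needs the multiscale density

Let $\delta=2^j$, and consider the $N=\delta^9$ points
$$\big(\delta a+t,\ \delta b+t,\ \delta b+((t+a)\bmod\delta)\big),\qquad0\le a,b<\delta^4,\quad0\le t<\delta .$$
Each column contains at most $\delta^3$ of them and each slab at most $\delta^4$. Hence $\rho\le N^{1/3}$.

The cube $Q_{j,(a,b,b)}$ contains $\delta$ particles with distinct first coordinates, so its content is $\delta$. Thus $H_{j,1}=\{(a,b,b)\}$, and the choice $S=\{1\}$ gives $\rho_1\ge\delta^4/2=N^{4/9}/2$.

At accuracy $\varepsilon=c/\log N$, random signs therefore give Tucker rank at most $N^{1/3}$ times a power of $\log N$, with high probability. Some charges satisfying (2.3) need rank at least $cN^{4/9}$. By Theorems 3.5 and 4.3, no polynomial gap of this kind occurs for the canonical rank.

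## 6. Conclusions

For separated particles and fixed accuracy in the maximum norm, the canonical rank of the regularized potential is given, up to logarithms, by the slab density $D$. This holds both for random signs and in the worst case under (2.3). The Tucker rank is given by $\rho$ for random signs. In the worst case it is given by $\rho_\theta$, with a logarithmic change of accuracy. For the Gaussian long-range kernel and random signs, it rises to the matching number $\tau$ at high accuracy. All of these quantities can be computed from the particle positions before any tensor is formed.

Two questions remain open. For the kernel (2.2) and random signs at intermediate accuracy, our bounds place the Tucker rank between $\max\{\rho,\min(\tau,\varepsilon^{-2})\}$ and $\min(\rho\varepsilon^{-2},\tau)$, up to logarithms, and these two quantities can differ. We also do not determine the canonical rank of a general configuration when $\varepsilon$ is polynomially small in $N$.
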